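# Non-response under cross-classified sampling: exact weighting on both margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cross-classified survey, a sample of sites is visited on a sample of days, and some site-day pairs fail to respond. We let the response depend on arbitrary site and day effects, and weight each respondent by the inverse of its response probability given all the counts by site and by day. When these probabilities are positive, the estimator of a total is exactly unbiased. We show that a sum of between-site and between-day sums of squares is a conservative estimator of its whole variance, non-response included. This holds in finite samples, whatever the counts, and the estimator cannot be scaled down. When the probabilities stay away from 0 and 1, we prove that the regression approximation of the non-response variance is correct uniformly over all variables of interest, and we obtain a studentized central-limit theorem. Both sample sizes must then be large, but no relation between them is needed.

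**Some key words:** conditional inclusion probability, fixed margins, incidental parameters, non-negative variance estimator, Rasch model, two-way post-stratification.

**Short title:** Non-response under cross-classified sampling

## 1 Introduction

The French ELFE cohort was recruited by crossing a sample of 320 maternity units with an independent sample of 25 days. Juillard, Chauvet and Ruiz-Gazen (2017) built an estimation theory for such Cross-Classified Sampling (CCS) designs. They found that the unbiased variance estimator can be negative, and recommended the sum of a between-maternity and a between-day variance estimator. Their theory requires every sampled maternity to be observed on every sampled day. Only 287 maternities met this requirement, and the treatment of non-response was left open. A natural model gives one response parameter to each maternity and one to each day. Each maternity parameter is then informed by only 25 observations.

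With a single classification, the usual remedy is to condition on the number of respondents in each group (Särndal et al., 1992). Weighting by conditional probabilities was developed by Rosenbaum (1987) and Tillé (1998), and applied to clustered non-response by Skinner and D'Arrigo (2011). Its theory is tractable there because the groups remain independent. With two crossed classifications, conditioning produces a uniform binary table with fixed margins, whose rows and columns are all dependent. Rivest (2023) studied such tables as sampling designs with equal column totals. Barvinok and Hartigan (2013) enumerate dense tables whose two dimensions are of the same order. The bias corrections of Fernández-Val and Weidner (2016) for two-way models also assume comparable dimensions. The variance approximation of Hájek (1964) concerns a single constraint, for which sharp bounds are given by Cesari and Colomboni (2026). Its extension to several constraints by Deville and Tillé (2005) is heuristic.

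In this paper, we give a theory of conditional weighting on both margins. Our first main result is that the estimator recommended by Juillard et al., with suitable degrees of freedom, automatically accounts for non-response (Theorem 2). Our second is that the Deville–Tillé approximation is valid for tables of any shape, with a relative error bound common to all variables (Theorem 3). Both rest on variance inequalities that we derive from the spectral gap theorem of Fu, Qin and Wang (2026). A direct use of that theorem loses a factor of the order of the number of rows. We remove this factor and obtain the exact constant, which Theorem 2 requires. The proofs are in the Appendix.

## 2 Cross-classified sampling with non-response

### 2.1 Notations and conditional weighting

Two samples $S_M$ and $S_D$, of fixed sizes $n_M,n_D\ge2$, are selected independently in a population $U_M$ of $N_M$ maternities and a population $U_D$ of $N_D$ days. The indexes $i,j$ refer to maternities and $k,l$ to days. The inclusion probabilities are $\pi_i^M>0$ and $\pi_{ij}^M$, with $\Delta^M_{ij}=\pi^M_{ij}-\pi_i^M\pi_j^M$, and similarly for days. Unless stated otherwise, sums run over the samples. With full response, the population total $t_Y$ of a real variable $Y_{ik}$ is estimated by

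$$\hat t_Y=\sum_{i,k}\check Y_{ik},\qquad \check Y_{ik}=\frac{Y_{ik}}{\pi_i^M\pi_k^D}.$$

Its variance is denoted by $V_{CCS}$.

Let $R_{ik}=1$ if maternity $i$ responds on day $k$, and $R_{ik}=0$ otherwise. The response counts are $r_i=\sum_kR_{ik}$ and $c_k=\sum_iR_{ik}$. We write $\mathcal C$ for the two samples together with all the counts, and we make the following assumptions.

- **H1:** Given $\mathcal C$, all binary tables with margins $(r_i)$ and $(c_k)$ are equally likely.
- **H2:** The probabilities $\rho_{ik}=P(R_{ik}=1\mid\mathcal C)$ are positive.

The distribution of the counts is unrestricted, and may depend on the variable of interest. Assumption (H1) holds if, given the samples, the cells respond independently with

$$\operatorname{logit}P(R_{ik}=1\mid S_M,S_D)=a_i+b_k \tag{2.1}$$

for arbitrary unknown $a_i$ and $b_k$. Indeed, the probability of a table is then proportional to $\exp(\sum a_ir_i+\sum b_kc_k)$.

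Assumption (H2) is the counterpart of requiring a respondent in every response group, and it can be checked from the counts. Conditional statements below need it only for the counts at hand. Unconditional statements need it almost surely, as when model (2.1) is conditioned on (H2) for each pair of samples.

The $\rho_{ik}$ involve no unknown parameter. They can be approximated by repeatedly resampling two rows of the observed table, a Markov chain that mixes in polynomial time (Fu et al., 2026). We work with their exact values, and consider the estimator

$$\hat t_R=\sum_{i,k}Z_{ik},\qquad Z_{ik}=\frac{R_{ik}\check Y_{ik}}{\rho_{ik}}. \tag{2.2}$$

Since $E(\hat t_R\mid\mathcal C)=\hat t_Y$, it is unbiased for $t_Y$, and

$$V(\hat t_R)=V_{CCS}+E(V_{NR}),\qquad V_{NR}=V(\hat t_R\mid\mathcal C). \tag{2.3}$$

### 2.2 Bounds for the non-response variance

Let $v_{ik}=\rho_{ik}(1-\rho_{ik})$. The regression approximation of $V_{NR}$ is

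$$V_{APP}=\min_{\alpha,\beta}\ \sum_{i,k}v_{ik}\left(\frac{\check Y_{ik}}{\rho_{ik}}-\alpha_i-\beta_k\right)^2. \tag{2.4}$$

**Theorem 1.** *Suppose that (H1) holds. If each $f_i$ is a function of the responses of maternity $i$ only, then*

$$V\Big(\sum_if_i\,\Big|\,\mathcal C\Big)\le2\sum_iV(f_i\mid\mathcal C). \tag{2.5}$$

*The same holds with days in place of maternities. If (H2) also holds, then*

$$V_{NR}\le4V_{APP}\le4\sum_{i,k}\left(\frac1{\rho_{ik}}-1\right)\check Y_{ik}^2. \tag{2.6}$$

Inequality (2.5) is a comparison with two-stage sampling. Fixing the daily counts at most doubles the variance obtained when the maternities draw their days independently, with the same marginal distributions. Using one common sample of days, as in CCS, can multiply it by $n_M$. For permutation tables, an entropy version of (2.5) is due to Carlen, Lieb and Loss (2006).

The constants are attained for all sample sizes. Suppose that the first two maternities and the first two days each have one missing cell, and that all other counts are complete. Two tables are possible. Take

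$$\check Y_{11}=\check Y_{22}=2,\qquad \check Y_{12}=\check Y_{21}=0,\qquad \check Y_{ik}=1\ \text{ elsewhere}. \tag{2.7}$$

Write $Z_{i\bullet}=\sum_kZ_{ik}$ and $Z_{\bullet k}=\sum_iZ_{ik}$. Then $Z_{1\bullet}$ and $Z_{2\bullet}$ each have conditional variance 4, while $V_{APP}=4$ and $V_{NR}=16$.

The estimator is also nearly minimax. Give the $\check Y_{ik}$ independent random signs and fixed magnitudes $B_{ik}$. By Godambe and Joshi (1965), every conditionally unbiased estimator of $\hat t_Y$ has average variance at least $\sum(\rho_{ik}^{-1}-1)B_{ik}^2$. By (2.6), no such estimator can improve the worst-case conditional variance of $\hat t_R$ over $\{|\check Y_{ik}|\le B_{ik}\}$ by more than a factor 4.

### 2.3 Comparison with estimated response probabilities

One could instead fit model (2.1) by maximum likelihood and use the fitted probabilities $\hat p_{ik}$ in (2.2). This can fail when there are few days.

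Take three days and $36L$ maternities. Half of them have $r_i=1$, the others have $r_i=2$, and the daily counts are $(13L,13L,28L)$. We show in the Appendix that, as $L\to\infty$, the vectors $(\rho_{i1},\rho_{i2},\rho_{i3})$ in the two classes tend to

$$(1/6,\ 1/6,\ 2/3)\qquad\text{and}\qquad(5/9,\ 5/9,\ 8/9). \tag{2.8}$$

The odds ratio between the classes is $25/4$ on day 1 and $4$ on day 3. For the fitted probabilities, which are constant within each class on a given day, the two odds ratios are equal. Hence $|\rho_{ik}/\hat p_{ik}-1|$ is bounded away from zero for some class and some day. If $\check Y$ is the indicator of these cells, the conditional relative bias of the fitted estimator does not vanish. In contrast, $\hat t_R$ is conditionally unbiased, with relative standard deviation $O(L^{-1/2})$.

## 3 Variance estimation

### 3.1 Non-negative variance estimators

Applied to the weighted data, the estimator recommended by Juillard et al. (2017) is

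$$\hat V_{SIMP}(Z)=-\frac12\sum_{i\ne j}\frac{\Delta_{ij}^M}{\pi_{ij}^M}(Z_{i\bullet}-Z_{j\bullet})^2-\frac12\sum_{k\ne l}\frac{\Delta^D_{kl}}{\pi^D_{kl}}(Z_{\bullet k}-Z_{\bullet l})^2 .$$

A first way to account for non-response is to add a term:

$$\hat V_{R1}=\hat V_{SIMP}(Z)+4\sum_{i,k}(1-\rho_{ik})Z_{ik}^2. \tag{3.1}$$

No added term is needed under the following assumption, stated for $S_M$ and required for both samples.

- **H3:** The sample consists of independent samples $S_{Mg}$ of fixed sizes $n_{Mg}\ge3$ in one or more strata $U_{Mg}$. For any variable $x$ with stratum total $t_{xg}$,
$$V\Big(\sum_{i\in S_{Mg}}\frac{x_i}{\pi^M_i}\Big)\le\sum_{i\in U_{Mg}}\pi_i^M\Big(\frac{x_i}{\pi_i^M}-\frac{t_{xg}}{n_{Mg}}\Big)^2 .$$

This says that each design is at least as efficient as sampling with replacement. It holds for simple random sampling, Sampford sampling (Gabler, 1981) and rejective sampling (Qualité, 2008). In particular, it covers the stratified designs used to model ELFE.

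Let $\bar Z_{Mg}$ be the mean of the $Z_{i\bullet}$ over $S_{Mg}$, and $\bar Z_{Dh}$ the mean of the $Z_{\bullet k}$ over $S_{Dh}$. Define

$$\hat V_{R2}=\sum_g\frac{n_{Mg}}{n_{Mg}-2}\sum_{i\in S_{Mg}}(Z_{i\bullet}-\bar Z_{Mg})^2+\sum_h\frac{n_{Dh}}{n_{Dh}-2}\sum_{k\in S_{Dh}}(Z_{\bullet k}-\bar Z_{Dh})^2. \tag{3.2}$$

**Theorem 2.** *Suppose that (H1) and (H2) hold.*

*(a) If both designs have positive second-order inclusion probabilities and satisfy the Sen-Yates-Grundy conditions, then $\hat V_{R1}\ge0$ and $E(\hat V_{R1})\ge V(\hat t_R)$.*

*(b) If (H3) holds, then $\hat V_{R2}\ge0$ and $E(\hat V_{R2})\ge V(\hat t_R)$. Equality is possible for all $n_M,n_D\ge3$.*

A data user can compute (3.2) from the final weights and the maternity, day and stratum labels. No joint response probability is needed. Each of the two terms captures at least half of the non-response variance, which is why the exact constant in (2.5) matters. In the equality case, replacing the denominators $n-2$ by the usual $n-1$ gives a negative bias.

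Part (b) also covers non-response of families within cells, provided that each observed $Y_{ik}$ is replaced by an estimator that is unbiased and independent across cells, given the samples and $R$. The added errors are uncorrelated with each other and with the original $Z_{ik}$. They therefore preserve (2.5) for sums of row totals or column totals, which is the only use of (2.5) in the proof.

The cost of non-response is governed by

$$\kappa=\frac1{V_{CCS}}\,E\sum_{i,k}(\rho_{ik}^{-1}-1)\check Y_{ik}^2 .$$

For any designs, (2.6) gives $E(\hat t_R-\hat t_Y)^2\le4\kappa V_{CCS}$. For stratified simple random sampling with at least two units per stratum, we also have

$$E\Big\{\hat V_{R1}^{1/2}-\hat V_{SIMP}(\check Y)^{1/2}\Big\}^2\le12\,\kappa\,V_{CCS}. \tag{3.3}$$

Under the assumptions of Juillard et al., $E\sum\check Y_{ik}^2=O\{N_M^2N_D^2/(n_Mn_D)\}$, and $V_{CCS}$ is at least of order $N_M^2N_D^2(n_M^{-1}+n_D^{-1})$. If the weights $1/\rho_{ik}$ are bounded, then $\kappa=O\{1/(n_M+n_D)\}$. The estimator and its standard error are thus asymptotically equivalent to their full-response versions as soon as one sample is large.

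### 3.2 Variance approximation and a central-limit theorem

Maternity and day effects may cancel in the linearized variable of a ratio, as Juillard et al. observed. Non-response then contributes to the leading term of the variance, and we need more than a bound. Let $\nu=\min(n_M,n_D)$, and consider the following condition on the observed counts.

- **H4:** For some $\epsilon>0$, we have $\epsilon\le\rho_{ik}\le1-\epsilon$ for all sampled cells.

Maternities and days with complete response contribute nothing to $V_{NR}$. They may be removed before checking (H4) and computing $\nu$.

Let $e_{ik}$ be the residuals at the minimum in (2.4), and let $\tau=\max_{i,k}|e_{ik}|/V_{APP}^{1/2}$. We estimate $V_{APP}$ by the residual sum of squares of a weighted analysis of variance on the respondents:

$$\hat V_{APP}=\min_{\alpha,\beta}\ \sum_{i,k}R_{ik}(1-\rho_{ik})\left(\frac{\check Y_{ik}}{\rho_{ik}}-\alpha_i-\beta_k\right)^2. \tag{3.4}$$

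**Theorem 3.** *Suppose that (H1) and (H4) hold. There is a constant $C$, depending only on $\epsilon$, such that for every variable with $V_{APP}>0$,*

$$\left|\frac{V_{NR}}{V_{APP}}-1\right|\le\frac C{\sqrt\nu}. \tag{3.5}$$

*Conditionally on $\mathcal C$, the Wasserstein distance between $(\hat t_R-\hat t_Y)/V_{APP}^{1/2}$ and $\mathcal N(0,1)$ is at most $C(\nu^{-1/2}+\tau)$.*

*Along any sequence of samples, counts and variables with $\epsilon$ fixed, $\nu\to\infty$ and $\tau\to0$, we have, conditionally on $\mathcal C$,*

$$\frac{\hat V_{APP}}{V_{NR}}\to_P1\qquad\text{and}\qquad\frac{\hat t_R-\hat t_Y}{\hat V_{APP}^{1/2}}\to_{\mathcal L}\mathcal N(0,1). \tag{3.6}$$

If $V_{APP}=0$, then $V_{NR}=0$ by Theorem 1. The bound (3.5) needs no moment condition, although there are $n_M+n_D-1$ constraints. The sampling error $\hat t_Y-t_Y$ is a function of $\mathcal C$, so (3.6) makes it asymptotically independent of the standardized non-response error.

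Assumption (H4) is mild under the logistic model.

**Proposition 1.** *Under model (2.1), suppose that all response probabilities lie in $[\epsilon_0,1-\epsilon_0]$. Then (H4) holds with $\epsilon=\epsilon_0^3/5$, except with probability at most $4n_Mn_D\exp(-\epsilon_0^6\nu/12)$.*

It is therefore enough that $\log\max(n_M,n_D)=o(\nu)$.

## 4 Conclusion

Conditioning on both margins removes the maternity and day response parameters exactly. The simple variance estimator used for CCS then remains conservative after the adjustment in (3.2), and the non-response variance can be estimated by a two-way analysis of variance.

Theorems 1 and 2 hold for all counts with positive weights. Theorem 3 is proved only under (H4), and we do not know whether $V_{NR}/V_{APP}$ has a positive lower bound over all counts. Maternities that refuse for the whole period violate (H2) and need a separate model. Calibration on external totals and the Monte Carlo error in the weights are not studied here.

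## 6 Appendix

We write $m=n_M$ and $n=n_D$, and call maternities rows and days columns. The array $\xi_{ik}=R_{ik}-\rho_{ik}$ has zero row and column sums. In the proofs of Theorems 1 and 3, all expectations are conditional on $\mathcal C$, with $\langle F,G\rangle=E(FG)$ and $\|F\|^2=E(F^2)$.

### Proof of Theorem 1

For an unordered pair $\theta$ of distinct rows, define

$$Q_\theta F=F-E(F\mid\text{rows outside }\theta),\qquad H=\sum_\theta Q_\theta,\qquad H_i=\sum_{\theta\ni i}Q_\theta .$$

Each $Q_\theta$ is an orthogonal projection. We use the following result of Fu et al. (2026, Proposition 2.1, Lemma 4.1 and Theorem 5.1):

> For any feasible margins, the kernel of $H$ consists of the constants, and every positive eigenvalue of $H$ is at least 1.

In particular, $\langle u,Hu\rangle\le\|Hu\|^2$ for every function $u$ of the table.

We next use the commutation argument of Caputo (2008) and Fu et al. Let $\theta$ and $\theta'$ be disjoint. Fix all the other rows and the column sums within each of the two pairs. Resampling either pair preserves these quantities, and given them the two pairs are independent. Hence $Q_\theta$ and $Q_{\theta'}$ commute, and their product is positive semi-definite.

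The product $Q_\theta Q_{\theta'}$ appears $|\theta\cap\theta'|$ times in $\sum_iH_i^2$, and once in $H^2$. Therefore

$$\sum_iH_i^2=H^2+H-\sum_{\theta\cap\theta'=\emptyset}Q_\theta Q_{\theta'} .$$

It follows that, for every $u$,

$$\sum_i\|H_iu\|^2\le2\|Hu\|^2,\qquad\sum_\theta\|Q_\theta u\|^2=\langle u,Hu\rangle\le\|Hu\|^2. \tag{6.1}$$

We conclude by a standard duality argument. Center the $f_i$, put $F=\sum f_i$, and solve $Hu=F$. Since $Q_\theta f_i=0$ when $i\notin\theta$,

$$\|F\|^2=\sum_i\langle f_i,Hu\rangle=\sum_i\langle f_i,H_iu\rangle\le\Big(\sum_i\|f_i\|^2\Big)^{1/2}\sqrt2\,\|F\| .$$

This proves (2.5). The version for columns follows by transposition.

For any array $x$, apply (2.5) to $f_i=\sum_kx_{ik}R_{ik}$. Each $f_i$ is itself a sum of functions of single columns, so the column version gives

$$V\Big(\sum_{i,k}x_{ik}R_{ik}\Big)\le2\sum_iV\Big(\sum_kx_{ik}R_{ik}\Big)\le4\sum_{i,k}v_{ik}x_{ik}^2\le\sum_{i,k}x_{ik}^2. \tag{6.2}$$

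Since $\sum(\alpha_i+\beta_k)R_{ik}$ is constant, (2.6) follows. ∎

### Proof of equation (2.8)

Draw the rows independently with their prescribed sizes, giving relative weight 4 to a set of days that contains day 3, and weight 1 to the others. Conditionally on the column sums, the table is uniform.

Before conditioning, the inclusion probabilities are those in (2.8). The expected numbers of rows with each pattern are integers, and they produce the column sums $(13L,13L,28L)$. By Stirling's formula, these sums have probability at least a constant times a negative power of $L$. By Hoeffding's inequality, any fixed deviation of the pattern frequencies has exponentially small probability.

The frequencies therefore converge under the conditional law too. Exchangeability within each class gives (2.8). ∎

### Proof of Theorem 2 and of equation (3.3)

Since the two samples are independent, the inequality of Efron and Stein (1981) gives

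$$V_{CCS}\le E\,V(\hat t_Y\mid S_D)+E\,V(\hat t_Y\mid S_M). \tag{6.3}$$

*Part (a).* The right-hand side of (6.3) equals $E\,\hat V_{SIMP}(\check Y)$, by unbiasedness of the Yates-Grundy estimator in each dimension. Since $\hat V_{SIMP}$ is a positive semi-definite quadratic form,

$$E\{\hat V_{SIMP}(Z)\mid\mathcal C\}\ge\hat V_{SIMP}(\check Y).$$

The added term in (3.1) has conditional mean $4\sum(\rho_{ik}^{-1}-1)\check Y_{ik}^2\ge V_{NR}$. The result follows from (2.3).

*Part (b).* Let $W_M(Z)$ be the first term of (3.2). Its conditional expectation is

$$W_M(\check Y)+\sum_g\frac{n_{Mg}}{n_{Mg}-2}\Big\{\sum_{i\in S_{Mg}}V(Z_{i\bullet}\mid\mathcal C)-\frac1{n_{Mg}}V\Big(\sum_{i\in S_{Mg}}Z_{i\bullet}\,\Big|\,\mathcal C\Big)\Big\}.$$

Apply (2.5) first within each stratum, and then to all rows. This gives

$$E\{W_M(Z)\mid\mathcal C\}\ge W_M(\check Y)+\sum_iV(Z_{i\bullet}\mid\mathcal C)\ge W_M(\check Y)+\tfrac12V_{NR}. \tag{6.4}$$

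Now fix $S_D$. Put $x_i=\sum_{k\in S_D}Y_{ik}/\pi_k^D$ and $\hat t_{xg}=\sum_{i\in S_{Mg}}x_i/\pi_i^M$. Then

$$\sum_{i\in S_{Mg}}\Big(\frac{x_i}{\pi_i^M}-\frac{\hat t_{xg}}{n_{Mg}}\Big)^2=\sum_{i\in S_{Mg}}\Big(\frac{x_i}{\pi_i^M}-\frac{t_{xg}}{n_{Mg}}\Big)^2-\frac{(\hat t_{xg}-t_{xg})^2}{n_{Mg}} .$$

By (H3), the expectation given $S_D$ is at least $(1-1/n_{Mg})V(\hat t_{xg}\mid S_D)$. Summing over strata yields $E\{W_M(\check Y)\mid S_D\}\ge V(\hat t_Y\mid S_D)$.

The same arguments apply to days. Adding the two versions of (6.4) and using (6.3), we obtain $E(\hat V_{R2})\ge V_{CCS}+E(V_{NR})$.

For equality, take a census with one stratum in each dimension, and use example (2.7). Then $V(\hat t_R)=16$ and $W_M(\check Y)=0$. Also,

$$E\,W_M(Z)=\frac m{m-2}\Big(8-\frac{16}m\Big)=8,$$

and likewise for days.

*Equation (3.3).* For stratified simple random sampling, $\sum_{j\ne i}(-\Delta^M_{ij}/\pi^M_{ij})=1-\pi_i^M\le1$. Thus, for any array $x$,

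$$\hat V_{SIMP}(x)\le2\sum_ix_{i\bullet}^2+2\sum_kx_{\bullet k}^2 .$$

The middle inequality in (6.2) and its transpose give $E\,\hat V_{SIMP}(Z-\check Y)\le8\kappa V_{CCS}$. By the triangle inequality, the square in (3.3) is at most $\hat V_{SIMP}(Z-\check Y)$ plus the added term in (3.1). The latter has mean $4\kappa V_{CCS}$. ∎

### Proof of Theorem 3

Throughout, $C$ depends only on $\epsilon$ and may change from line to line. We approximate the non-response error by a statistic built from $2\times2$ subtables, for which an exact Stein identity is available.

A *tetrad* is an ordered quadruple $s=(i,j,k,l)$ with $i\ne j$ and $k\ne l$. Its cells are, in order, $(i,k)$, $(j,l)$, $(i,l)$ and $(j,k)$. A cell $\omega$ belongs to at most $4mn$ tetrads. For a subset $T$ of the four positions, let $\xi_{s,T}$ be the product of the corresponding entries of $\xi$.

**Step 1: a variance inequality for sums over tetrads.** Let $F_s$ depend only on the cells of $s$, with $|F_s|\le x_s$ for constants $x_s$. We claim that

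$$V\Big(\sum_sF_s\Big)\le C\sum_\omega V\Big(\sum_{s\ni\omega}F_s\Big)+C(m+n)\sum_sx_s^2. \tag{6.5}$$

First consider $F=\sum_\theta F_\theta$, where $F_\theta$ is a centered function of the two rows in $\theta$. Solve $Hu=F$. For $\theta=\{i,j\}$, we have $HF_\theta=(H_i+H_j-Q_\theta)F_\theta$. Hence

$$\|F\|^2=\sum_i\Big\langle\sum_{\theta\ni i}F_\theta,\,H_iu\Big\rangle-\sum_\theta\langle F_\theta,Q_\theta u\rangle .$$

The Cauchy-Schwarz inequality and (6.1) give

$$V(F)\le4\sum_iV\Big(\sum_{\theta\ni i}F_\theta\Big)+2\sum_\theta V(F_\theta). \tag{6.6}$$

Apply (6.6) to $\sum_sF_s$. Each variable on the right is a sum of functions of two columns, so the transposed inequality applies to it.

We obtain variances of sums over the tetrads that use one or two prescribed rows, and one or two prescribed columns. One row and one column give the first term of (6.5). Every other sum has at most $4\max(m,n)$ terms, and each tetrad occurs in a bounded number of these sums. The Cauchy-Schwarz inequality proves (6.5). Applying it to the first term as well gives

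$$V\Big(\sum_sF_s\Big)\le Cmn\sum_sx_s^2. \tag{6.7}$$

**Step 2: products of at least two entries.** If $|T|\ge2$, then for any cell $\omega$ and any real numbers $x_s$,

$$\Big\|\sum_{s\ni\omega}x_s\xi_{s,T}\Big\|^2\le C(m+n)\sum_{s\ni\omega}x_s^2. \tag{6.8}$$

To prove this, treat separately the four positions that $\omega=(i,k)$ can occupy in $s$. In each case, the tetrads are indexed by the other row $j$ and the other column $l$.

The product contains a factor other than $\xi_{ik}$. After transposing if necessary, we may assume that it contains a factor in row $j$. Write it as $\phi_l\chi_{jl}$. Here $\phi_l$ collects the factors in row $i$, so that $|\phi_l|\le1$, and $\chi_{jl}$ is $\xi_{jk}$, $\xi_{jl}$ or $\xi_{jk}\xi_{jl}$. By (2.5),

$$\Big\|\sum_{j,l}x_{jl}\phi_l\chi_{jl}\Big\|\le\sum_l\Big\|\sum_jx_{jl}\chi_{jl}\Big\|\le\sum_l\Big(2\sum_jx_{jl}^2\Big)^{1/2}+\sum_{j,l}|x_{jl}|\,|E\chi_{jl}| .$$

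The mean $E\chi_{jl}$ is either 0 or $\operatorname{Cov}(R_{jk},R_{jl})$. By (6.2), the covariance matrix of $R$ has operator norm at most 1. Thus $\sum_l(E\chi_{jl})^2\le1$ for each $j$. The last display is therefore at most $(\sqrt{2n}+\sqrt m)(\sum x_{jl}^2)^{1/2}$, which proves (6.8).

Taking $x_s=E\xi_{s,T}$ in (6.8) and using Jensen's inequality, we also obtain

$$\sum_{s\ni\omega}(E\xi_{s,T})^2\le C(m+n). \tag{6.9}$$

**Step 3: approximation of the error.** Rescale the variable so that $V_{APP}=1$. Then $\sum e_{ik}^2\le C$, and

$$G=\hat t_R-\hat t_Y=\sum_{i,k}e_{ik}\xi_{ik}.$$

For $s=(i,j,k,l)$, put

$$w_s=\frac{v_{ik}e_{ik}}{mn},\qquad\nabla_sx=x_{ik}+x_{jl}-x_{il}-x_{jk}.$$

By the normal equations of (2.4), the array $v_{ik}e_{ik}$ has zero margins. Also, $\nabla_sx$ vanishes when $i=j$ or $k=l$, so these quadruples may be included in the sum. For every array $x$, this gives

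$$\sum_sw_s\nabla_sx=\sum_{i,k}v_{ik}e_{ik}x_{ik}. \tag{6.10}$$

Note also that $\sum_sw_s^2\le C/(mn)$.

Define the indicators of the two checkerboard patterns,

$$I_s=R_{ik}R_{jl}(1-R_{il})(1-R_{jk}),\qquad J_s=(1-R_{ik})(1-R_{jl})R_{il}R_{jk}.$$

Let $p_s$ and $q_s$ be the same products with $\rho$ in place of $R$. Both are at least $\epsilon^4$.

Flipping the four cells is a margin-preserving bijection from $\{I_s=1\}$ to $\{J_s=1\}$, and it subtracts $\nabla_se$ from $G$. By (H1), for any function $\varphi$,

$$E\{(I_s-J_s)\varphi(G)\}=E[I_s\{\varphi(G)-\varphi(G-\nabla_se)\}]. \tag{6.11}$$

In particular, $I_s$ and $J_s$ have a common mean $\mu_s$.

Substituting $R=\rho+\xi$ shows that $\mu_s-p_s$ and $\mu_s-q_s$ are linear combinations of the $E\xi_{s,T}$ with $|T|\ge2$, with bounded coefficients. Put $\delta_s=1/q_s-1/p_s$. By (6.9), for every cell $\omega$,

$$\sum_{s\ni\omega}\big\{(\mu_s/p_s-1)^2+\delta_s^2\big\}\le C(m+n). \tag{6.12}$$

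Expand $I_s/p_s-J_s/q_s$ in the same way. The constant terms cancel. Since $1/\rho+1/(1-\rho)=1/v$, the linear terms sum to $\nabla_s(\xi/v)$. Therefore

$$\frac{I_s-J_s}{p_s}=\nabla_s(\xi/v)+M_s+\delta_sJ_s,$$

where $M_s$ is a linear combination of the $\xi_{s,T}$ with $|T|\ge2$, with coefficients bounded by $C$.

Define the centered statistic

$$G^*=\sum_sw_s\frac{I_s-J_s}{p_s}.$$

By (6.10), $G^*-G=\sum_sw_s(M_s+\delta_sJ_s)$. Use (6.8) for the terms $M_s$, and the Cauchy-Schwarz inequality with (6.12) for the terms $\delta_sJ_s$. For every cell $\omega$,

$$\Big\|\sum_{s\ni\omega}w_s(M_s+\delta_sJ_s)\Big\|^2\le C(m+n)\sum_{s\ni\omega}w_s^2 .$$

Since $|M_s+\delta_sJ_s|\le C$, inequality (6.5) now gives

$$\|G^*-G\|^2\le C(m+n)\sum_sw_s^2\le C/\nu. \tag{6.13}$$

**Step 4: variance and normal approximation.** Let

$$K=\sum_sw_s(\nabla_se)\frac{I_s}{p_s}.$$

Equation (6.10) gives $\sum_sw_s\nabla_se=1$. Moreover, $|w_s\nabla_se|\le C(mn)^{-1}\sum_{\omega\in s}e_\omega^2$. Hence, by (6.12) and the Cauchy-Schwarz inequality,

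$$|EK-1|\le\frac C{mn}\sum_\omega e_\omega^2\sum_{s\ni\omega}|\mu_s/p_s-1|\le C\nu^{-1/2}.$$

By (6.7), $V(K)\le C\sum_\omega e_\omega^4\le C\tau^2$.

Taking $\varphi(x)=x$ in (6.11) shows that $E(G^*G)=EK$. Therefore

$$V_{NR}=EK-\langle G^*-G,\,G\rangle .$$

Theorem 1 gives $\|G\|\le2$, so (3.5) follows from (6.13).

By Stein's method (Chen et al., 2011, Lemma 2.4), the Wasserstein distance from $G$ to $\mathcal N(0,1)$ is at most the supremum of $|E\{G\varphi(G)-\varphi'(G)\}|$ over functions with $|\varphi|\le2$, $|\varphi'|\le1$ and $|\varphi''|\le2$. By (6.11) and Taylor's formula, this supremum is at most

$$2\|G^*-G\|+E|K-1|+C\sum_s|w_s|(\nabla_se)^2 .$$

The last sum is at most $C\sum_\omega|e_\omega|^3\le C\tau$. This proves the bound $C(\nu^{-1/2}+\tau)$.

**Step 5: variance estimation.** The minimum in (3.4) is unchanged if $\check Y_{ik}/\rho_{ik}$ is replaced by $e_{ik}$. Let $x_{ik}=\alpha_i+\beta_k$, where we may take $\sum\alpha_i=0$. The Euclidean norms then satisfy $|x|^2=n|\alpha|^2+m|\beta|^2$.

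Put $y_{ik}=\xi_{ik}(1-\rho_{ik})e_{ik}$ and $S_0=\sum R_{ik}(1-\rho_{ik})e_{ik}^2$. By the normal equations, the criterion in (3.4) becomes

$$S_0-2\sum_{i,k}y_{ik}x_{ik}+\sum_{i,k}R_{ik}(1-\rho_{ik})x_{ik}^2. \tag{6.14}$$

The first term has mean 1 and, by (6.2), variance at most $C\tau^2$.

For the second term, $|\sum y_{ik}x_{ik}|\le D|x|$, where

$$D^2=\frac1n\sum_iy_{i\bullet}^2+\frac1m\sum_ky_{\bullet k}^2 .$$

By (6.2), $E(D^2)\le C/\nu$.

For the third term, let $\lambda$ be the largest singular value of $\xi/\sqrt{mn}$. Since $\xi$ has zero margins,

$$\sum_{i,k}R_{ik}x_{ik}^2=\sum_{i,k}\rho_{ik}x_{ik}^2+2\sum_{i,k}\alpha_i\xi_{ik}\beta_k\ge(\epsilon-\lambda)|x|^2 .$$

Furthermore,

$$E(\lambda^4)\le\frac1{(mn)^2}\sum_{i,j,k,l}E(\xi_{ik}\xi_{il}\xi_{jk}\xi_{jl})\le C\nu^{-1/2}.$$

Here at most $mn(m+n)$ terms have $i=j$ or $k=l$, and the others are bounded by (6.9) and the Cauchy-Schwarz inequality.

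Thus $\lambda\le\epsilon/2$ with probability tending to one. On this event, (6.14) is at least $S_0-2D|x|+\epsilon^2|x|^2/2$, so that

$$S_0-2D^2/\epsilon^2\le\hat V_{APP}\le S_0 .$$

Hence $\hat V_{APP}\to_P1$. Together with Step 4 and Slutsky's lemma, this proves (3.6). ∎

### Proof of Proposition 1

Fix the samples and a cell $(i,k)$. Let $A$ be the average of $R_{il}R_{jk}(1-R_{jl})$ over $j\ne i$ and $l\ne k$. Averaging the identity $E(J_s\mid\mathcal C)=E(I_s\mid\mathcal C)$ over $j$ and $l$ gives

$$E\{(1-R_{ik})A\mid\mathcal C\}\le\rho_{ik}.$$

Under model (2.1), $E(A)\ge\epsilon_0^3$. As a function of the independent responses, $A$ has bounded differences whose squares sum to at most

$$\frac1{m-1}+\frac1{n-1}+\frac1{(m-1)(n-1)}\le\frac6\nu .$$

McDiarmid's inequality gives $P(A<\epsilon_0^3/2)\le\eta$, where $\eta=\exp(-\epsilon_0^6\nu/12)$.

By Markov's inequality, $P(A<\epsilon_0^3/2\mid\mathcal C)\le1/2$ except on an event of probability at most $2\eta$. Outside that event,

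$$\rho_{ik}\ge\frac{\epsilon_0^3}2\Big(\frac12-\rho_{ik}\Big).$$

Since $\epsilon_0\le1/2$, this implies $\rho_{ik}\ge\epsilon_0^3/5$. Apply the same argument to $1-R$, and take a union bound over the cells. ∎
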